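# The Cost of Forgetting for Approximate Incremental SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

A constant number of coordinate ascent iterations per example suffices to track the SVM solution on a growing training set. We show that this guarantee cannot be extended to finite windows. Consider nonincreasing age weights that vanish after $n$ steps and exceed $1/2$ on a fixed fraction of the window. For fixed $C$ and a small enough fixed accuracy, every learner that outputs kernel expansions must change $\Omega(\log n)$ coefficients per example on some stream. For log-concave windows we determine the worst-case cost up to a constant factor. It is $n^{1/2}$ for the sliding window, $n^{1/4}$ for the triangular window, $n^{1/6}$ for the Hann window, and $\log n$ for the best window. We also prove that learners with $O(n\log n)$ bits of memory need $\Omega(n^{3/2}/\log n)$ kernel evaluations per example on a sliding window, which is optimal up to the logarithm.

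## 1 Introduction

Usunier, Bordes and Bottou [2010] proved that $O(C/\epsilon^2)$ dual coordinate ascent iterations per example keep an SVM within $\epsilon$ of optimal, on average over time and for any teacher. Their algorithms retain all past examples, so both the memory and the price of an iteration grow without bound. The usual remedy is to train on a window of recent examples, possibly with weights that decrease with age. Their proof does not cover this case, because it charges every iteration to a dual objective that never decreases. One may still hope that the result survives, since each example enters once and leaves at a time known in advance.

In this paper, we show that it does not. The cost of tracking is governed by a single number $H$, the shortest time in which the window halves the weight of a group of examples whose total weight is about $\sqrt n$. Fix $C$ and a small enough $\epsilon$, and consider nonincreasing windows of length $n$ that give weight above $1/2$ to a fixed fraction of their examples. We prove three results.

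- Every learner that outputs kernel expansions needs $\Omega(n/H)$ coefficient changes per example on some stream, even if it knows the stream and has unlimited computing power. This bound is always $\Omega(\log n)$.
- For log-concave windows, a restarted version of their first algorithm attains $O(n/H)$.
- A learner with $S$ bits of memory needs $\Omega(n^3/(HS))$ kernel evaluations per example, for $S$ between $n$ and a small multiple of $n^2/H$. This holds even if it also caches a small constant fraction of the kernel rows.

The hard streams have dimension $\Theta(n)$, and no complexity conjecture is used.

Cauwenberghs and Poggio [2001] gave exact procedures for inserting and deleting SVM examples. The closest lower bound we know is that of Jiang et al. [2023], who separate fully dynamic from insertion-only least squares regression. Their result assumes the online matrix-vector conjecture and uses an adversary that chooses what to delete. Here the deletion schedule is fixed, and the question is how the cost depends on it. Mavrothalassitis et al. [2024] prove lower bounds for tracking growing finite sums. Ul Abrar et al. [2026] give upper bounds on the tracking error under discounted and windowed weights. Counting changes to a maintained solution follows the work on consistent algorithms [Lattanzi and Vassilvitskii, 2017, Woodruff and Zhou, 2026]. Cesa-Bianchi et al. [2015] bound the number of kernel entries that a batch learner must see, whereas our bound shows that the same entries must be computed many times.

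Section 2 describes the setup, and Section 3 constructs the hard streams. Section 4 proves the matching bounds and compares windows. Section 5 examines two ways of lowering the cost: caching and random eviction.

## 2 Setup

Write $z_i=y_ix_i$ for the examples, with $\|z_i\|\le1$. For $0<\kappa\le1$, a *$\kappa$-window of length $n$* is a nonincreasing function $\varphi$ on the nonnegative integers such that
$$\varphi(0)=1,\qquad \varphi(a)>\tfrac12\ \text{ for } a<\kappa n,\qquad \varphi(a)=0\ \text{ for } a\ge n .$$
It is *log-concave* if $\varphi(a+1)/\varphi(a)$ is nonincreasing on its support. The *sliding window* equals $1$ for all $a<n$. The cost function at time $t$ is
$$P_t(w)=\tfrac12\|w\|^2+C\sum_{i\le t}\varphi(t-i)\,[1-\langle w,z_i\rangle]_+ ,$$
with minimizer $w_t^*$ and minimum $P_t^*$. We call $C\varphi(t-i)$ the *capacity* of example $i$.

A learner, possibly randomized, outputs $w_t=\sum_{i\le t}\beta_i^tz_i$. The coefficients may be any real numbers, including on expired examples. With $e_t=P_t(w_t)-P_t^*$, the averaged criterion of Usunier et al. becomes
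$$\mathbb E\Big[\frac1T\sum_{t=1}^T\frac{e_t}{Cn}\Big]\le\epsilon. \tag{1}$$
A *change* is a pair $(t,i)$ with $\beta^t_i\ne\beta^{t-1}_i$, where coefficients start at zero. Costs per example are totals divided by $T$.

Assume throughout that $\epsilon\le\min(1,C)$, and let $m=\sqrt{\epsilon n/C}$. The *halving time* of the window is
$$H=\min\{h\in\mathbb N:\ \text{for some } a\ge0,\ \ \varphi(a+h)\le\varphi(a)/2\ \text{ and }\ h\varphi(a)\ge m\}.$$
Taking $a=0$ shows that $H\le n$. A finite window must in fact halve faster.

**Lemma 1** *If $1\le m<n$, then $H\le3n/\log_2(n/m)$.*

**Proof:** Let $h=H-1$. It suffices to show that $h\le2n/\log_2(n/m)$. This is clear if $h<\sqrt{nm}$, so assume otherwise. By minimality of $H$, we have $\varphi(a+h)>\varphi(a)/2$ whenever $h\varphi(a)\ge m$. Induction gives $\varphi(ih)\ge2^{-i}$ for all $i\le\lfloor\log_2(h/m)\rfloor+1$. Hence $n>h\log_2(h/m)\ge\frac h2\log_2(n/m)$. $\square$

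We use two consequences of strong convexity. The first is
$$e_t\ge\tfrac12\|w_t-w_t^*\|^2. \tag{2}$$
For the second, call multipliers $\alpha_i$ *admissible at $w$* if each lies between zero and its capacity, equals the capacity when $\langle w,z_i\rangle<1$, and vanishes when $\langle w,z_i\rangle>1$. Then $w-\sum_i\alpha_iz_i$ is a subgradient of $P_t$ at $w$, so
$$\|w-w_t^*\|\le\Big\|w-\sum_i\alpha_iz_i\Big\|. \tag{3}$$

## 3 Switching Lemma

The construction uses four kinds of examples. *Anchors* force $M$ coordinates of $w$ to sum to a large number $R$. *Locks* prevent these coordinates from being positive. A group of identical locks needs a total weight of only about $R/C$ to hold its coordinate, and ageing weakens the groups one after another. The whole mass $R$ therefore jumps to a new coordinate every $O(H)$ steps. Each jump activates a *request*, and the coefficients of $\Theta(n)$ *pins* must then be readjusted. Using one example to force a projection is an idea also found in Jiang et al. [2023]. The locks let us switch such examples on and off without deleting them.

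### 3.1 Parameters

Let $A\ge2$ be a large constant, and then let $c>0$ be a small one, both depending only on $\kappa$. The lower bounds assume
$$\epsilon\le c\min(1,C),\qquad n\ge\max\{C/\epsilon,\ 1/(C\epsilon^3)\},\qquad T\ge3n. \tag{4}$$
Let $a$ be an age attaining the definition of $H$. Let $d$ be the power of two with $\kappa n/100<d\le\kappa n/50$. Put
$$R=A\sqrt{\epsilon Cn}=ACm,\qquad N=\Big\lceil\frac{16R}{C\varphi(a)}\Big\rceil,\qquad W=CN\varphi(a),$$
$$L=4(N+H),\qquad M=\lfloor d/(3L)\rfloor .$$
For small enough $c$ we have
$$16R\le W\le17R,\quad L\le72AH,\quad 6L\le d,\quad 8R\le C\sqrt d,\quad 5R^2\le2Cd,\quad M\le R^2/4. \tag{5}$$
The first relation holds because $m\ge1$, and the second because $m/\varphi(a)\le H$. The third follows from Lemma 1, since $n/m\ge\epsilon^{-2}\ge c^{-2}$. This also makes $d$ as large as we wish. The next two follow from $\epsilon\le cC$ and $\epsilon\le c$. Finally, $M\le n/m\le\epsilon Cn\le R^2/4$.

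### 3.2 The Examples

Let $u_1,\dots,u_M\in\mathbb R^d$ be orthonormal vectors with entries $\pm d^{-1/2}$, taken from a Hadamard matrix. Let $X$ be any symmetric $2d\times2d$ matrix with zero diagonal and $\|X\|\le1/2$. Define
$$s_j=(u_j/2,\,0)\in\mathbb R^{2d},\qquad r_j=(I+X)^{-1}s_j,\qquad \Gamma_{jl}=1+\delta_{jl}-\langle s_j,r_l\rangle .$$
The matrix $(\langle s_j,r_l\rangle)$ is positive semidefinite with norm at most $1/2$. Consequently
$$\Gamma\succeq I/2,\qquad \Gamma_{jl}\ge1/2,\qquad 3/2\le\Gamma_{jj}\le2 .$$
We also have $\|\sum_l\xi_lr_l\|\le\|\xi\|$ for every $\xi\in\mathbb R^M$.

In three mutually orthogonal spaces, choose orthonormal vectors $f_1,\dots,f_M$, vectors $b_1,\dots,b_{2d}$ with Gram matrix $I+X$, and vectors $o_1,\dots,o_M$ with Gram matrix $\Gamma$. Set
$$z_0=\frac1R\sum_jf_j,\qquad q_j=o_j-\sum_ir_{ji}b_i .$$
Direct computation gives
$$\langle q_j,b_i\rangle=-s_{ji},\qquad\langle q_j,q_l\rangle=1+\delta_{jl}. \tag{6}$$
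The examples are the zero vector and the following.

| Kind | Vector |
|---|---|
| anchors | $\pm z_0$ |
| pins of index $i$ | $z_0\pm b_i/4$ |
| lock $j$ | $z_0-f_j/4$ |
| request $j$ | $z_0+(q_j-f_j)/4$ |

All have norm at most one, since $\|z_0\|\le1/2$ and $\|q_j-f_j\|=\sqrt3$.

### 3.3 The Stream

The stream has period $3n$, and we describe the first period. Let $t_j=n+3L(j-1)$. For $j\le M$, *phase $j$* is the interval $(t_j,t_j+3L]$. Its *active times* are those in $(t_j+L,t_j+2L]$.

1. The even times in $(n-40d,n]$ carry $12d$ copies of $z_0$, $4d$ copies of $-z_0$, and the $4d$ pins.
2. The $N$ odd times in $(t_j-a,t_j-a+2N]$ carry the *early* copies of lock $j$.
3. $N$ even times in the first third of phase $j$ carry request $j$.
4. $2N$ even times in the last third of phase $j$ carry the *late* copies of lock $j$.

All other times carry zero. These slots are disjoint and lie in $[1,n+d]$, because $a<n$ and $3LM\le d$. The nonzero examples of one period therefore expire before the next period starts.

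A *run* is a sequence of $J$ consecutive phases of one period. If $3JL\le d$, the first $T$ steps contain a number of disjoint runs equal to
$$\Pi=\Big\lfloor\frac T{3n}\Big\rfloor\Big\lfloor\frac d{3JL}\Big\rfloor\ge\frac{\kappa T}{3600\,JL}. \tag{7}$$

Given the learner's expansion at time $t$, define $p^t\in\mathbb R^{2d}$ by letting $4p^t_i$ be the total coefficient of the copies of $z_0+b_i/4$ minus that of the copies of $z_0-b_i/4$. Each change affects at most one coordinate of $p^t$.

**Lemma 2** *Let $t$ be an active time of phase $j$. Put $\gamma_j=R/\Gamma_{jj}$ and $w^{(j)}=Rf_j+\gamma_jo_j$. Then*

*(i) $\|w_t^*-w^{(j)}\|\le R\,\|\rho-r_j\|$ for every $\rho\in\mathbb R^{2d}$ with $\|\rho\|_\infty\le d^{-1/2}$;*

*(ii) $\|p^t-\gamma_jr_j\|\le2\,\|w_t-w^{(j)}\|$.*

**Proof:** We first compute the capacities. The anchors, pins, requests and late locks that have arrived in this period have age below $41d<\kappa n$. Each has capacity between $C/2$ and $C$. For the locks there are three cases.

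- If $l<j$, the late copies of lock $l$ have total capacity at least $CN\ge W$.
- If $l=j$, only the early copies have arrived. Their ages are at least $a+L-2N\ge a+H$, so their total capacity, which we write $4\lambda$, is at most $W/2$.
- If $l>j$, the early copies have ages below $a$. They have all arrived, because $\varphi(a+H)\le1/2$ gives $a\ge\kappa n-H\ge d$, and so $t_l-a+2N\le n$. Their total capacity is at least $W$.

Next we compute the margins at $w^{(j)}$, using $\langle w^{(j)},z_0\rangle=1$ and $\langle w^{(j)},q_l\rangle=\gamma_j\Gamma_{jl}$. The margin equals one for the positive anchors, the pins, request $j$, and the locks $l\neq j$. It is below one for the negative anchors and lock $j$. It is above one for the other requests. Zero examples do not contribute to (3).

Note that $R/2\le\gamma_j\le2R/3$. Let $\Lambda=R+\gamma_j+\lambda$, so that $4\Lambda\le8R+W/2\le W$. We assign admissible multipliers as follows.

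- Lock $j$ receives its full capacity $4\lambda$. Every other lock receives a total of $4\Lambda$.
- Request $j$ receives a total of $4\gamma_j\le CN/2$. The other requests receive zero.
- For each $i$, the pin whose sign is that of $\rho_i$ receives $4\gamma_j|\rho_i|$, which is at most $C/2$ by (5). The other pin receives zero.

These multipliers have sum $\sigma\le CMN+CN+Cd\le2Cd$. The negative anchors receive their full capacity $\sigma_-\in[2Cd,4Cd]$. The positive anchors receive a total of $\Lambda R-\sigma+\sigma_-$. This number lies in $[0,6Cd]$, since $\Lambda R\le5R^2\le2Cd$, so it is within their capacity.

The net coefficient of $z_0$ is now $\Lambda R$. Therefore
$$\sum_i\alpha_iz_i=(\Lambda-\lambda)f_j+\gamma_j(q_j-f_j)+\gamma_j\sum_i\rho_ib_i=w^{(j)}+\gamma_j\sum_i(\rho_i-r_{ji})b_i .$$
The last term has norm at most $\frac23R\sqrt{3/2}\,\|\rho-r_j\|$. Inequality (3) then gives (i).

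For (ii), the component of $w_t$ orthogonal to all the $f_l$ has the form $\sum_ip_i^tb_i+\sum_l\xi_lq_l$. Let $\xi'_l=\xi_l-\gamma_j\delta_{jl}$. Project $w_t-w^{(j)}$ on the span of the $o_l$ and on the span of the $b_i$. Both Gram matrices dominate $I/2$, so
$$\|\xi'\|^2+\Big\|p^t-\sum_l\xi_lr_l\Big\|^2\le2\|w_t-w^{(j)}\|^2 .$$
It follows that $\|p^t-\gamma_jr_j\|\le\|p^t-\sum_l\xi_lr_l\|+\|\xi'\|\le2\|w_t-w^{(j)}\|$. $\square$

## 4 Bounds and Algorithm

### 4.1 Lower Bound for Every Window

**Theorem 3** *For each $\kappa$ there is $c>0$ such that the following holds under (4). For every $\kappa$-window of length $n$, there is a periodic stream on which any learner satisfying (1) makes at least $cn/H$ expected changes per example. The learner may know the stream in advance.*

**Proof:** Take $X=0$. Then $r_j=s_j$ and $\gamma_j=\gamma:=4R/7$. Lemma 2(i) with $\rho=s_j$ shows that $w_t^*=w^{(j)}$ at the active times of phase $j$.

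Consider a run of two phases $j,j+1$ that contains fewer than $d/4$ changes. Let $t$ be active in phase $j$, and let $t'=t+3L$. By orthogonality, $\gamma(s_j-s_{j+1})$ has $d/2$ entries of magnitude $\gamma/\sqrt d$. The vectors $p^t$ and $p^{t'}$ agree on at least $d/4$ of these coordinates. Hence
$$\|p^t-\gamma s_j\|+\|p^{t'}-\gamma s_{j+1}\|\ge\gamma/2\ge R/4 .$$
Lemma 2(ii) and (2) give $e_t+e_{t'}\ge R^2/256$. There are $L$ choices of $t$, so every run of two phases satisfies
$$\frac4d\,(\text{changes in the run})+\frac{256}{LR^2}\sum_{t\in\text{run}}e_t\ \ge\ 1 .$$

Sum over the $\Pi$ runs of (7), with $J=2$, and take expectations. By (1), the second terms total at most $256T/(A^2L)$. This is at most $\Pi/2$ when $A$ is large enough. The expected number of changes is thus at least $d\Pi/8$. The result follows from (7), $d>\kappa n/100$ and $L\le72AH$. $\square$

The changes counted in this proof all concern pins, whose weights stay above $1/2$ during the phases. The bound is therefore not a charge for shrinking the coefficients of old examples.

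### 4.2 A Matching Algorithm for Log-Concave Windows

The algorithm divides time into epochs, freezes the weights during each epoch, and runs Algorithm 1 of Usunier et al. from scratch. Let
$$\nu=\lceil8/\epsilon\rceil,\qquad k=\Big\lfloor\frac{H-1}\nu\Big\rfloor,\qquad K=\Big\lceil\frac{512\,Cn}{\epsilon^2(k+1)}\Big\rceil .$$
Write $w(\alpha)=\sum_i\alpha_iz_i$ and $D(\alpha)=\sum_i\alpha_i-\frac12\|w(\alpha)\|^2$.

**Algorithm 1** Restarted Tracking

For each epoch $\{t_0,\dots,t_0+k\}$:

1. Set $\alpha\leftarrow0$. Give example $i$ the frozen age $a_i=\max(t_0-i,0)$ and the frozen capacity $C_i=C\varphi(a_i)$.
2. At each time $t$ of the epoch, repeat $K$ times: record $\alpha$, pick $i$ uniformly in $I_t=\{i\ge1:t_0-n<i\le t\}$, and maximize $D$ over $\alpha_i\in[0,C_i]$.
3. Output at time $t$ the average of the $K$ vectors recorded at that time.

The error due to freezing is controlled by a standard perturbation bound.

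**Lemma 4** *Let $P,Q$ be $1$-strongly convex, with minima $P^*,Q^*$. If $P-Q$ is $\ell$-Lipschitz, then $Q(w)-Q^*\le2(P(w)-P^*)+2\ell^2$ for all $w$.*

**Proof:** Let $v$ minimize $Q$, and let $\delta=Q(w)-Q^*\ge\frac12\|w-v\|^2$. Then
$$\delta\le P(w)-P(v)+\ell\sqrt{2\delta}\le P(w)-P^*+\delta/2+\ell^2 .\qquad\square$$

**Theorem 5** *Let the window be log-concave, $\epsilon\le\min(1,C)$ and $T\ge n$. Against any causal teacher, Algorithm 1 satisfies (1). It performs $K=O(Cn/(\epsilon^3H))$ iterations and $O(K)$ changes per example.*

**Proof:** Let $\tilde P_t$ be the cost function on $I_t$ with the frozen capacities. Note that $|I_t|\le2n$. We first show that, for all $w$,
$$P_t(w)-P_t^*\le2\big(\tilde P_t(w)-\tilde P_t^*\big)+\tfrac38\epsilon Cn. \tag{8}$$
This is trivial if $k=0$. Otherwise, let $a^*$ be the first age with $\varphi(a^*+k)<2^{-1/\nu}\varphi(a^*)$. Log-concavity gives $\varphi(a^*+\nu k)\le\varphi(a^*)/2$. Since $\nu k<H$, we must have $k\varphi(a^*)<m/\nu$.

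Call example $i$ *fast* if $a_i\ge a^*$. During the epoch, the fast examples with $i\le t_0$ lose a total capacity of at most
$$C\sum_{a'\ge a^*}\big(\varphi(a')-\varphi(a'+k)\big)\le Ck\varphi(a^*).$$
Examples with $i>t_0$ are fast only if $a^*=0$, and the same bound then applies to them.

Let $Q$ be the cost function with true capacities for the fast examples and frozen capacities for the others. Then $\tilde P_t-Q$ is $(2Cm/\nu)$-Lipschitz. Moreover $(1-1/\nu)Q\le P_t\le Q$ and $Q^*\le Q(0)\le2Cn$. Lemma 4 gives
$$P_t(w)-P_t^*\le Q(w)-Q^*+\frac{2Cn}\nu\le2\big(\tilde P_t(w)-\tilde P_t^*\big)+\frac{8C^2m^2}{\nu^2}+\frac{2Cn}\nu .$$
This implies (8), because $C^2m^2=\epsilon Cn$ and $\nu\ge8/\epsilon$.

The rest is the telescoping argument of Usunier et al., with the damped step of Shalev-Shwartz and Zhang [2013]. Let $g_i=1-\langle w(\alpha),z_i\rangle$. The duality gap is
$$\tilde P_t(w(\alpha))-D(\alpha)=\sum_{i\in I_t}\max\{(C_i-\alpha_i)g_i,\,-\alpha_ig_i\}.$$
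Move $\alpha_i$ a fraction $\theta\in(0,1]$ of the way to the endpoint attaining this maximum. This increases $D$ by at least $\theta$ times the $i$th term, minus $\theta^2C^2/2$. If $\Delta$ denotes the conditional expected gain of the next iteration, we obtain
$$\tilde P_t(w(\alpha))-\tilde P_t^*\le|I_t|\,\big(\Delta/\theta+\theta C^2/2\big). \tag{9}$$

Appending an example leaves $D$ unchanged, so the gains in one epoch sum to at most $2Cn$. There are at most $2T/(k+1)$ epochs. Take $\theta=\epsilon/(8C)$, average (9) over all iterations, and use the convexity of $\tilde P_t$:
$$\mathbb E\Big[\frac1T\sum_t\frac{\tilde P_t(w_t)-\tilde P_t^*}{Cn}\Big]\le\frac{8n}{\theta K(k+1)}+\theta C\le\frac\epsilon4 .$$
Together with (8), this bounds the left side of (1) by $7\epsilon/8$.

The bound on $K$ follows from $k+1\ge H/\nu$. Within an epoch, consecutive outputs differ in at most $2K$ coordinates. A restart erases at most $K(k+1)$ coefficients. $\square$

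### 4.3 Comparing Windows

**Corollary 6** *Fix $\kappa$, $C$ and $\epsilon\le c\min(1,C)$, and let $n\to\infty$ with $T\ge3n$. Every $\kappa$-window requires $\Omega(\log n)$ changes per example in the worst case. For log-concave $\kappa$-windows, the optimal worst-case number is $\Theta(n/H)$. In particular:*

| Window | $\varphi(a)$ for $a<n$ | Changes per example |
|---|---|---|
| sliding | $1$ | $\Theta(n^{1/2})$ |
| triangular | $1-a/n$ | $\Theta(n^{1/4})$ |
| Hann | $\cos^2(\pi a/2n)$ | $\Theta(n^{1/6})$ |
| polynomial, fixed $p>0$ | $(1-a/n)^p$ | $\Theta(n^{1/(2p+2)})$ |
| exponential taper | $\min(1,n^{1-2a/n})$ | $\Theta(\log n)$ |

**Proof:** The general statements follow from Lemma 1 and Theorems 3 and 5, since $m=\Theta(\sqrt n)$. All the listed windows are log-concave, so it remains to compute $H$. For the sliding window, $H=\lceil m\rceil$.

The next three windows satisfy $\varphi(a)=\Theta((1-a/n)^p)$ and $|(\log\varphi)'(a)|\le p/(n-a)$, with $p=2$ for the Hann window. Halving from age $a$ thus takes $h=\Omega(n-a)$ steps. The condition $h\varphi(a)\ge m$ then forces $h^{p+1}=\Omega(mn^p)$. The choice $a=n-h$ attains this order. Hence $n/H=\Theta((n/m)^{1/(p+1)})$.

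For the last window, let $h<n/(2\log_2n)$. Halving in $h$ steps requires $a+h\ge n$. Then $\varphi(a)<2/n$, and so $h\varphi(a)<1\le m$. Therefore $H\ge n/(2\log_2n)$. $\square$

For the sliding window, the lower bound is also sharp in $C$ and $\epsilon$.

**Corollary 7** *Under (4), the optimal worst-case number of changes per example for the sliding window is $\Theta(\sqrt{Cn/\epsilon})$, with absolute constants.*

**Proof:** Theorem 3 gives the lower bound, since $n/m=\sqrt{Cn/\epsilon}$. For the upper bound, solve the problem exactly every $\lfloor m/3\rfloor+1$ steps, making at most $2n$ changes each time. In between, the cost function differs from the last one solved by a $(2Cm/3)$-Lipschitz function. Lemma 4 gives $e_t\le\frac89\epsilon Cn$ at every time. $\square$

## 5 Can the Computational Cost Be Reduced?

### 5.1 Implicit Updates and Kernel Caches

A solver can alter many coefficients at once by rescaling them or by combining stored vectors. To cover such methods, we now count kernel evaluations.

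An *$S$-bit learner* sees the examples only through evaluations $\langle z_i,z_l\rangle$ with $i,l\le t$. From one step to the next it retains $S$ bits, which must include any coefficients it wants to remember. The time index and the random seed are free, and computation within a step is unrestricted. The learner may also cache up to $cn^2$ previously evaluated kernel values, provided their positions are determined by the $S$ bits and the time. A cache of whole rows of the current window is the typical case, since $n$ bits identify the rows.

**Theorem 8** *For each $\kappa$ there is $c>0$ such that the following holds under (4). Let $\varphi$ be a $\kappa$-window of length $n$, and let $n\le S\le cn^2/H$. If an $S$-bit learner satisfies (1) on every stream, then on some stream it makes at least $cn^3/(HS)$ expected kernel evaluations per example.*

The proof takes a union bound over memory states, as in classical time-space tradeoffs [Borodin and Cook, 1982, Abrahamson, 1991]. It uses two facts, in which $c_1,c_2>0$ are absolute constants [Rudelson and Vershynin, 2013, Theorem 3.2 and Corollary 2.4; the second is due to Latała et al., 2007].

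- A $d\times d$ matrix $G$ of independent uniform signs has $\|G\|\le c_1\sqrt d$ with probability at least $1-2e^{-2d}$.
- If $\zeta$ is a vector of independent uniform signs, then for every nonzero matrix $F$ and every vector $y$,
$$\Pr\big(\|F\zeta-y\|<\tfrac12\|F\|_{\rm HS}\big)\le2\exp\big(-c_2\|F\|_{\rm HS}^2/\|F\|^2\big). \tag{10}$$

**Proof:** Let $G$ be a random sign matrix, and put $v_j=Gu_j/\sqrt d$. Call $G$ *regular* if
$$\|G\|\le c_1\sqrt d\qquad\text{and}\qquad\sum_i(Gu_j)_i^4\le256d\ \text{ for all } j\le M.$$
The entries of $Gu_j$ are independent, with fourth moment at most $3$ and eighth moment at most $105$. By Chebyshev's inequality and $M\le d$, the second condition fails with probability at most $1/600$. So $G$ is regular with probability at least $1/2$.

Draw $G$ conditionally on being regular, and use the stream of Section 3 with
$$X=\frac\eta{\sqrt d}\begin{pmatrix}0&G^\top\\G&0\end{pmatrix}.$$
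Here $\eta\le1/(2c_1)$ is an absolute constant, fixed below. By (6), each kernel value depends on at most one entry of $G$.

*An accurate output reveals $v_j$.* All $O(\cdot)$ constants in this paragraph are absolute. From $r_j=s_j-Xs_j+X^2r_j$ we get
$$\big\|r_j-(u_j/2,\,-\eta v_j/2)\big\|=O(\eta^2),\qquad \gamma_j=\tfrac47R+O(\eta^2R).$$
Let $\rho$ be the vector $(u_j/2,-\eta v_j/2)$ with entries clipped to $[-d^{-1/2},d^{-1/2}]$. Clipping moves an entry $x$ by at most $x^2\sqrt d/4$. By regularity, it moves the whole vector by at most $\eta^2$. At an active time $t$ of phase $j$, Lemma 2 and (2) therefore give
$$\big\|p^t-\tfrac47R\,(u_j/2,\,-\eta v_j/2)\big\|\le2\sqrt{2e_t}+O(\eta^2R).$$
Let $\hat v^t$ consist of the last $d$ coordinates of $p^t$, multiplied by $-7/(2\eta R)$. Then $\|\hat v^t-v_j\|\le7\sqrt{2e_t}/(\eta R)+O(\eta)$. Fix $\eta$ so that the last term is at most $1/8$. We obtain
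$$\|\hat v^t-v_j\|^2\le\frac{196\,e_t}{\eta^2R^2}+\frac1{32}. \tag{11}$$

*Few evaluations cannot reveal many $v_j$.* Fix the random seed, a run of $J$ phases, and a memory state at the start of the run. For an arbitrary sign matrix $G$, simulate the learner from that state. Supply the cache and the kernel values from their formulas in $G$. Stop if the learner asks for more than $d^2/4$ evaluations, and set undefined outputs to zero. Since $cn^2\le d^2/4$, the simulation reads at most $d^2/2$ entries of $G$.

Let $G$ be unconditioned for the moment. Given the entries read, all outputs are fixed and the unread entries are independent uniform signs. The linear map $G\mapsto(v_j)_{j\in\text{run}}$ has operator norm at most $d^{-1/2}$. Each of its $d^2$ columns has squared norm $J/d^2$. Its restriction $F$ to the unread entries thus has $\|F\|^2\le1/d$ and $\|F\|_{\rm HS}^2\ge J/2$.

Let $t(j,\tau)$ be the $\tau$th active time of phase $j$ in the run. For each $\tau\le L$, inequality (10) shows that
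$$\sum_{j\in\text{run}}\|\hat v^{t(j,\tau)}-v_j\|^2\ge J/8 \tag{12}$$
fails with probability at most $2e^{-c_2Jd/2}$.

Take $J=\lceil A'S/n\rceil$, with $A'$ a large constant depending on $\kappa$. A union bound shows that, with probability at least $3/4$, (12) holds for all $2^S$ states and all $L\le n\le S$ values of $\tau$. Conditionally on regularity, this probability is still at least $1/2$.

*Summing over runs.* Suppose that this event holds and that the actual learner makes at most $d^2/4$ evaluations in the run. It then agrees with one of the simulations. By (11) and (12), its errors in the run sum to at least $JL\eta^2R^2/2100$. Averaging over $G$ and the seed,
$$\mathbb E\Big[\frac4{d^2}(\text{evaluations in the run})+\frac{2100}{JL\eta^2R^2}\sum_{t\in\text{run}}e_t\Big]\ge\frac12 .$$
The assumption $S\le cn^2/H$ ensures $3JL\le d$, so we can sum over the $\Pi$ runs of (7). By (1), the second terms total at most $2100T/(JL\eta^2A^2)$. This is at most $\Pi/4$ when $A$ is large enough. The expected number of evaluations is then at least $\Pi d^2/16=\Omega(Tn^3/(HS))$, and some regular $G$ attains this bound. $\square$

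For fixed $C$ and $\epsilon$, Algorithm 1 uses $O(n^2/H)$ evaluations per example and no cache. It can run with $O(n\log n)$ bits by rounding each updated coefficient down to a multiple of $n^{-2}$. Indeed $|g_i|\le1+2Cn$ on the feasible box, so rounding loses $O(1/n)$ of dual gain per iteration. For large $n$, the unused $\epsilon/8$ in the proof of Theorem 5 absorbs this loss.

With this much memory, the worst-case cost of a sliding window therefore lies between $\Omega(n^{3/2}/\log n)$ and $O(n^{3/2})$ evaluations per example. For comparison, $O(n)$ evaluations per example suffice on a growing set of at most $n$ examples.

### 5.2 Forgetting at Random

Bounded storage alone does not cause the lower bounds. Suppose that the learner stores $n$ examples and, once full, evicts one uniformly at random before each insertion. This rule is used in the budget perceptron of Cavallanti et al. [2007].

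**Proposition 9** *Let $P_t$ be the unweighted SVM cost on the stored examples, with $\epsilon\le C$ and $T\ge n$. Drop the coefficient of each evicted example. Perform $K=\lceil C(4+C)/\epsilon^2\rceil$ random coordinate ascent iterations per step, averaged as in Algorithm 1 but without restarts. Then (1) holds.*

**Proof:** Evicting example $i$ lowers $D$ by $\alpha_ig_i+\frac12\alpha_i^2\|z_i\|^2$. Since $\sum_i\alpha_ig_i=\sum_i\alpha_i-\|w(\alpha)\|^2\le Cn$, the expected decrease is at most $C+C^2/2$. The final value of $D$ is at most $Cn\le CT$. The expected total gain of the iterations is therefore at most $T(2C+C^2/2)$. Apply (9) with at most $n$ examples and $\theta=\epsilon/C$. The left side of (1) is at most $C(2+C/2)/(\epsilon K)+\epsilon/2\le\epsilon$. $\square$

## 6 Conclusion

At small fixed accuracy, the constant cost per example of approximate incremental SVMs survives random eviction, but fails for every family of $\kappa$-windows with $\kappa$ fixed and length tending to infinity. For log-concave windows, the halving time determines the worst-case number of coefficient changes, which ranges from $\log n$ to $\sqrt n$.

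These results concern kernel expansions on worst-case streams, and they give no lower bound for independent data. The dependence on $C$ and $\epsilon$ is settled only for the number of changes on the sliding window. We do not know whether Theorem 8 is tight when the memory is much larger than $n\log n$ bits.
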